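# Learning Is an Experiment: Identifying Algorithmic Feedback Without Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster that moves the series it predicts cannot be evaluated without knowing how the series responds to it. Neither a passive history nor the log of a fixed forecaster reveals that response, and the usual remedy is to randomize. I show that in a time-invariant environment the log of any forecaster that *learns* can replace the experiment, even if the algorithm is deterministic and unknown. First, outside a countable set of intercepts, one trajectory identifies the marginal effect of the action at every state. Under additive impact it identifies the impact function, and hence deployment risk at every horizon. Second, if the signal has smoothness $s$ in $d$ variables, the number of derivatives of the response that every learner must reveal is exactly $\lfloor 1+d/(2s)\rfloor$. Third, the log of any algorithm that learns $p$ coefficients to accuracy $\eta$ yields an estimate of a linear feedback coefficient $\beta$ with error of order $(1-\beta)/\sqrt{p\log(1/\eta^2)}$, with the optimal leading constant. A harder forecasting problem therefore gives a more informative log.

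## 1 Introduction

When forecasts are traded on, their historical accuracy can differ from their accuracy in deployment. Schmitt (2026) treats this as an identification problem. A history in which the forecaster never acts does not identify its deployment risk. A history with randomized or instrumented actions does, for short-horizon linear feedback.

Most operational data are of neither kind. A firm runs a model, acts on it, retrains it and keeps a log. Every action is a function of past data, and as training converges the action becomes a fixed function of the current state. In that limit the effect of the action cannot be separated from the effect of the state (Mendler-Dünner et al., 2022). It would seem that a successful learner destroys the variation needed to evaluate it.

I prove that it cannot destroy enough of it. An algorithm that does not know the environment must make errors on the way to its target. These errors are committed before the next shock arrives, so they act as an experiment, and information theory bounds them from below for all algorithms at once.

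There are three results. Theorem 1 identifies feedback from one path of a nonparametric time series, with no overlap, mixing or knowledge of the algorithm. Theorem 2 determines exactly how much of an unrestricted nonlinear response a learner must reveal. Theorem 3 gives an explicit estimator for linear feedback and a finite-sample bound whose leading constant cannot be improved. All proofs are in Appendix A.

## 2 From randomized actions to unavoidable errors

Consider $Y_{t+1}=\mu(X_t)+\beta A_t+\varepsilon_{t+1}$, where $A_t$ is the forecast and $\beta<1$. The forecast that remains correct once acted on is $\psi=\mu/(1-\beta)$. With $D_t=A_t-\psi(X_t)$,
$$Y_{t+1}-\psi(X_t)=\beta D_t+\varepsilon_{t+1}.$$
The late part of a learner's log reveals $\psi$, and therefore reveals the early errors $D_t$ in hindsight. Regressing on them recovers $\beta$ whenever $\sum_tD_t^2=\infty$. But $(1-\beta)^2\sum_tD_t^2$ is the learner's cumulative excess loss. A lower bound on regret is thus a lower bound on information about feedback.

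Standard design conditions do not detect this information. For an efficient learner with $p$ coefficients, the average Gram matrix of features and actions has smallest eigenvalue $\lambda=O(p\log T/T)$. The bound in Schmitt (2026, Theorem 3) is proportional to $1/(\lambda\sqrt T)$, and so diverges on such a log.

**Table 1.** What a log reveals when the signal $\mu$ is unknown.

| Log | Variation in the action, given the state | Feedback identified? |
|---|---|---|
| Passive history | None | No |
| Fixed forecaster | None | No |
| Randomized deployment | Persistent, by design | Yes |
| Learning forecaster | Vanishing, but not square-summable | Yes (this paper) |

## 3 Learning logs

In period $t$ an algorithm observes a state $X_t$ in a Polish space $\mathcal X$ and takes a real action $A_t$. The outcome is
$$Y_{t+1}=F(X_t,A_t)+\varepsilon_{t+1}. \tag{1}$$
The *log* is the sequence $(X_t,A_t,Y_{t+1})_{t\ge1}$. An *algorithm* is any deterministic or randomized rule producing $A_t$ from $X_t$ and the earlier log. The state is drawn from an arbitrary kernel given the earlier log, so it may contain lagged outcomes. The algorithm and this kernel are held fixed when $F$ varies.

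**Assumption 1.** The response $F$ is continuous. The shocks are identically distributed, each is independent of all that precedes it, and they have mean zero and variance $\sigma^2<\infty$. For some $C_\varepsilon$ and all real $u$, $\mathrm{KL}(\varepsilon\,\|\,\varepsilon+u)\le C_\varepsilon u^2$.

Gaussian, Laplace and finite-variance Student shocks qualify. Assumption 1 is in force in all three theorems.

**Definition 1 (Learning).** A log *learns* a continuous function $\psi$ if:

1. every nonempty open subset of $\mathcal X$ is visited with positive lower frequency;
2. for every $\delta>0$, the times with $|A_t-\psi(X_t)|>\delta$ have density zero.

No rate is required. The first condition holds for i.i.d. states with full support. It also holds for $X_t=(Y_t,\dots,Y_{t-d+1})$ if $F(X_t,A_t)$ is bounded and the shock has a positive continuous density.

The main case is a *forecaster*, whose action is its forecast. For this case assume
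$$a\mapsto a-F(x,a)\ \text{ increases with slope at least some }\kappa>0,\text{ for all }x. \tag{2}$$
This allows crowding of any strength. There is then a unique self-consistent forecast $\psi(x)=F(x,\psi(x))$, and it is continuous. The excess squared loss $(F(X_t,A_t)-A_t)^2$ is at least $\kappa^2(A_t-\psi(X_t))^2$. Hence the second condition holds whenever average excess loss tends to zero.

The adoption level $m_0>0$ at which the log was recorded is absorbed into $F$. Deploying a forecaster $f$ at adoption $m$ means taking the action $(m/m_0)f$. Its expected loss along the resulting trajectory is the deployment risk $R_m(f)$.

### 3.1 Learning errors cannot be square-summable

Let $\mathbb P_c$ be the law of the log when the response is $F+c$.

**Proposition 1.** *Let $\hat c_t$ be any functions of the log up to $(X_t,A_t)$. For all but countably many $c$, $\sum_t(\hat c_t-c)^2=\infty$ holds $\mathbb P_c$-almost surely.*

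This is a version of the classical fact that superefficient prediction is rare (Rissanen, 1986; Barron and Hengartner, 1998). As in Dawid's (1984) prequential approach, the proof compares the truth with the law under which the predictions are correct.

### 3.2 Reading a log

For each $n$, fix a countable cover of $\mathcal X$ by open balls of radius $1/n$, and let $B_n(x)$ be the first ball containing $x$. Define
$$\hat\psi(x)=\limsup_n\limsup_T\ \operatorname{median}\{A_t:t\le T,\ X_t\in B_n(x)\}.$$
Put $\hat D_t=A_t-\hat\psi(X_t)$ and $I_t=\mathbf 1\{X_t\in B_n(x),\,|\hat D_t|\le1/n\}$. For $j=0,1,\dots$ define
$$\hat b_j(x)=\limsup_n\limsup_T\ \frac{\sum_{t\le T}I_t\hat D_t^{\,j}\big(Y_{t+1}-\sum_{i<j}\hat b_i(X_t)\hat D_t^{\,i}\big)}{\sum_{t\le T}I_t\hat D_t^{\,2j}}, \tag{3}$$
with $0^0=1$ and other undefined expressions set to zero. These quantities depend on the log alone. Their targets are the Taylor coefficients
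$$b_j(x)=\partial_a^jF(x,\psi(x))/j!.$$
In particular, $b_1$ is the signed, local form of Schmitt's algorithmic elasticity. I call a function *$C^j$ in the action* if it has $j$ derivatives in $a$ that are jointly continuous in $(x,a)$.

## 4 Learning identifies feedback

The first theorem applies to any target described by an equation $\Lambda(x,a)=c$. For a forecaster in the environment $F+c$, take $\Lambda(x,a)=a-F(x,a)$.

**Theorem 1 (Identification without randomization).** *Let $\Lambda$ be continuous, and for each real $c$ let $\psi_c$ be a continuous solution of $\Lambda(x,\psi_c(x))=c$. For every algorithm there is a countable set $\mathcal N$ with the following property. If $c\notin\mathcal N$, then $\mathbb P_c$-almost surely on the event that the log learns $\psi_c$,*
$$\hat\psi=\psi_c,\qquad \hat b_0(x)=F(x,\psi_c(x))+c,\qquad \hat b_1(x)=\partial_aF(x,\psi_c(x)).$$
*The first two identities hold everywhere. The third holds simultaneously at every $x$ such that $F$ and $\Lambda$ are $C^1$ in the action near $(x,\psi_c(x))$.*

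The observer need not know $\Lambda$, and the target need not be a correct forecast. A forecaster that shrinks by a factor $\alpha>0$ has $\Lambda=a/\alpha-F$. A trader maximizing expected profit $A_tY_{t+1}$ has $\Lambda=-F-a\,\partial_aF$. A misspecified regression whose limit is $\psi_0+c/(1-\beta)$ has $\Lambda=(1-\beta)(a-\psi_0(x))$.

Some exceptions are necessary. The fixed rule $A_t=\psi_0(X_t)$ is on target when $c=0$, and its log has the same law under $F$ and under $F+r(x)(a-\psi_0(x))$ for any $r$. The theorem says that an algorithm can be lucky in this way for only countably many intercepts.

Although $b_1$ is local, it determines the response globally in the usual impact models.

**Corollary 1 (Deployment risk).** *Consider a forecaster in an environment satisfying (2), with intercept outside $\mathcal N$. Almost surely on the learning event:*

1. *If $F(x,a)=\mu(x)+\beta(x)a$, the log determines $F$ everywhere.*
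2. *If $\mathcal X$ is connected and $F(x,a)=\mu(x)+g(a)$ with $g$ continuously differentiable away from $0$, the log determines $F$ on $\mathcal X\times\psi(\mathcal X)$.*

*Here $\mu$, $\beta$ and $g$ are unknown continuous functions. If the states are i.i.d. or a known function of the past, the log also determines $R_m(f)$ at every horizon and for every loss, for each $(f,m)$ whose actions stay in the identified range.*

The second case includes square-root impact. If $\mu$ is unbounded in both directions, then $\psi(\mathcal X)=\mathbb R$. One learner's log at one adoption level then determines the whole curve $m\mapsto R_m(f)$ for every forecaster, including every ranking inversion.

## 5 Rougher signals reveal more of the response

Without additivity, a converging learner probes $F$ only near $\psi$. How much it reveals there depends on how hard $\psi$ is to learn.

Let the states be i.i.d. uniform on $[0,1]^d$ and the shocks Gaussian. For $s>0$, call a continuous $\psi$ *$s$-smooth* if, for some $M$, on every dyadic cube of side $h$ it is uniformly within $Mh^s$ of a polynomial of degree at most $\lfloor s\rfloor$. Hölder functions of order $s$ qualify. Write
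$$F(x,a)=\psi(x)+G(x,a-\psi(x)).$$
Call $G$ *admissible* if it is $C^\infty$ in its second argument $u$, $G(x,0)=0$, and $1-\partial_uG$ lies between two positive constants $\kappa\le\bar\kappa$. Then $\psi$ is the self-consistent forecast.

**Theorem 2 (Exact order of identification).** *Let $J=\lfloor1+d/(2s)\rfloor$.*

*(a) There is a random $s$-smooth function $\zeta$ such that the following holds for every algorithm, every admissible $G$ and every $s$-smooth $\psi_0$. With $\psi=\psi_0+\zeta$, almost surely on the event that the log learns $\psi$, $\hat b_j=b_j$ everywhere for all $j\le J$.*

*(b) There is a deterministic algorithm that learns every $s$-smooth $\psi$ almost surely, under every admissible $G$, and reveals nothing more. If admissible $G$ and $\tilde G$ have the same first $J$ derivatives at $u=0$, the laws of its infinite log under $(\psi,G)$ and $(\psi,\tilde G)$ are mutually absolutely continuous.*

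When $s>d/2$, only the slope is guaranteed. Curvature appears exactly at $s=d/2$, and smoothness one in ten variables forces out six derivatives. The cause is the curse of dimensionality: errors cannot fall faster than $t^{-s/(2s+d)}$, so their $2j$-th powers fail to be summable precisely when $j\le J$.

## 6 A finite-sample result: the sharp rate for linear feedback

Now let $X_t\in\mathbb R^p$ and
$$Y_{t+1}=X_t^\top\theta+\beta A_t+\varepsilon_{t+1},\qquad \varepsilon_{t+1}\sim N(0,\sigma^2),\quad\beta<1,\quad t\le T=3n.$$
The standardized forecast error is $\Delta_t=(X_t^\top\theta-(1-\beta)A_t)/\sigma$. Fix $K\ge2$ and an accuracy $\eta\in(0,1)$, and put $L=\log(1/\eta^2)$. Define two events.

- The *design event* $\mathcal G$ requires $\|X_t\|^2\le Kp$ for all $t$. It also requires the average of $X_tX_t^\top$ to have eigenvalues in $[1/K,K]$ on every initial segment of length at least $Kp$ and on each of the last two thirds of the sample. It does not restrict the actions.
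- The *accuracy event* $\mathcal A$ is $\sum_{t>n}\Delta_t^2\le\eta^2T$.

An algorithm may guess $\theta$ in advance, so a guarantee can hold only for most $\theta$.

**Assumption 2.** The vector $\theta$ is drawn from a law giving mass at most $(Kr)^p$ to every ball of radius $r\sigma$.

The law $N(0,\sigma^2I/p)$ qualifies. The estimator does not use this law, nor $\sigma$, $K$ or the algorithm.

Take three blocks: the first $N=\lfloor p/(\eta^2L^2)\rfloor$ periods, the middle third and the last third. Write $\mathbf X_j,\mathbf A_j,\mathbf Y_j$ for the data in block $j$. Put $\mathbf Z_j(b)=\mathbf Y_j-b\mathbf A_j$ and $M_j=\mathbf X_1(\mathbf X_j^\top\mathbf X_j)^{-1}\mathbf X_j^\top$. Let $\hat\beta$ be the smaller root of the quadratic
$$S(b)=\big\langle M_2\mathbf Z_2(b)-(1-b)\mathbf A_1,\ \ \mathbf Z_1(b)-M_3\mathbf Z_3(b)\big\rangle, \tag{4}$$
or zero if there is none. At $b=\beta$, the first factor reconstructs the early forecast errors and the second reconstructs the early shocks. Equation (4) asks that they be orthogonal.

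**Theorem 3 (Sharp rate).** *There are constants $C,L_0$ depending only on $K$ such that the following holds.*

*(a) Let Assumption 2 hold and $L\ge L_0$. Suppose that the states are deterministic and $T\eta^2\ge p$, or that they are arbitrary and $T\eta^2\ge p^2$. For every algorithm, every $\beta<1$ and every $1\le x\le\sqrt p\,L^{1/4}$,*
$$\mathbb P\left(\mathcal G\cap\mathcal A\cap\left\{\frac{|\hat\beta-\beta|}{1-\beta}>\big(1+CL^{-1/4}\big)\frac{x}{\sqrt{pL}}\right\}\right)\le3e^{-x^2/2}. \tag{5}$$

*(b) Fix $c_0<1$. Take any deterministic states satisfying $\mathcal G$, let $\theta\sim N(0,\sigma^2I/p)$, and let $\eta^2=(p/T)\log(T/p)$. Let the algorithm be online ridge regression with penalty $p$. If $T/p$ exceeds a constant depending on $K$ and $c_0$, no estimator satisfies (5) for all such $\beta$ and $x$ with $c_0$ in place of $1+CL^{-1/4}$.*

With deterministic states and an efficient learner, the effective sample size is $p\log(T/p)$. It grows with the number of coefficients being learned. When $T/p$ is a large constant, the error is of order $T^{-1/2}$, as in a randomized trial. The second alternative in part (a) covers autoregressions.

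## 7 Illustrative closed-form example

Take Schmitt's crowding model with a constant signal, $Y_{t+1}=\theta-\gamma\alpha A_t+\varepsilon_{t+1}$, where $\gamma\alpha\ge0$ is impact times adoption. Let the forecast be the mean of past outcomes. With $k=1+\gamma\alpha$ and $D_t=A_t-\theta/k$,
$$D_{t+1}=(1-k/t)D_t+\varepsilon_{t+1}/t,\qquad t\,\mathbb ED_t^2\to\sigma^2/(2k-1).$$
For Gaussian shocks, the Fisher information about $k$ at fixed $\theta/k$ is
$$\sum_{t\le T}\mathbb ED_t^2/\sigma^2\sim\frac{\log T}{1+2\gamma\alpha}.$$
A forecaster fixed at $\theta/k$ has the same limiting accuracy and supplies zero information. With one parameter the gain is too slow to be of much practical use. Theorem 3 shows that it multiplies with dimension, whatever the algorithm.

## 8 Implications for financial ML evaluation

A benchmark should keep the forecasts that were acted on at each date, especially those of early and inaccurate model versions. Replacing them with forecasts recomputed from the final model removes the identifying variation.

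The results also connect model complexity (Kelly et al., 2024) with the measurement of feedback. Each additional coefficient that must be learned in deployment adds information about impact. Randomization remains valuable when the model is small, arrives already trained, or operates in a drifting environment.

## 9 Related work

**Identification of performative effects.** Performative prediction originates with Perdomo et al. (2020), and the estimands here follow Schmitt (2026). Mendler-Dünner et al. (2022) obtain identification from randomized or discrete predictions, or from a mismatch of functional forms. Cheng et al. (2024) obtain overlap from a controller that responds to lagged shocks. Athey et al. (2026) use the internal randomness of stochastic algorithms. Each relies on a feature that persists in the long run, whereas Theorem 1 allows the action to become a smooth deterministic function of the state. Izzo et al. (2021) estimate performative gradients from the iterates of a specific algorithm. Hardt (2026) studies retraining at the population level, including limits on what its trajectory identifies.

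**Estimation under adaptive learning.** The closest precedents are Lai and Robbins (1981), who show that a slope can be estimated from a stochastic approximation path with logarithmic information, and Christopeit and Massmann (2018), who estimate expectational feedback in a scalar model with a specified learning rule. The idea that estimation error can excite a system comes from this literature. What is new here is that every learning algorithm must do so, together with the nonparametric identification, the exact order $J$ and the sharp dependence on dimension. Kaji et al. (2026) prove that broad classes of Bayesian decision rules settle on a wrong slope, and note that rules pinning the predicted outcome to a target are an exception. This is consistent with Theorem 1, which requires the limiting action to be determined by the environment.

**Proof techniques.** The regret bound in Theorem 3 adapts Rissanen's (1986) volume argument. Equation (4) combines test inversion (Anderson and Rubin, 1949) with separate samples for two nuisance estimates (Newey and Robins, 2018). The proof of Theorem 3(b) follows Bahadur (1960).

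## 10 Limitations and scope

Theorems 1 and 2 concern the infinite log and give no rate. Actions are scalar, and the constants $C$ and $L_0$ are not optimized. The results do not contradict passive non-identifiability, since the learner has to act.

The main restriction is that $F$ is a time-invariant function of an observed state and the logged action. This covers a crowd that follows the logged forecast, but excludes competitors whose own learning is hidden. It cannot simply be dropped, as a calculation in the style of Muth (1960) shows.

**Proposition 2 (Drift can conceal feedback).** *Let $Y_{t+1}=\theta_t+\beta A_t+\varepsilon_{t+1}$, where $\theta_t$ is a Gaussian random walk independent of the Gaussian shocks. Let $A_1=0$ and $A_{t+1}=A_t+g(Y_{t+1}-A_t)$ with $g\in(0,1)$. For every $\beta\in(1-1/g,1)$, the variances can be chosen so that the log has one and the same law.*

## 11 Conclusion

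In a time-invariant environment, an algorithm that learns its target also records how outcomes respond to its actions, apart from exceptional cases. The amount it must record is set by the difficulty of the learning problem: $\lfloor1+d/(2s)\rfloor$ derivatives for a smooth signal, and an effective sample of $p\log(1/\eta^2)$ for a linear one. Under standard impact models, that record determines deployment risk.

## A Proofs

Constants $C$ may change from line to line. I use the following consequence of data processing, valid for any event $E$:
$$\mathrm{KL}(\mathbb P\|\mathbb P')\ge\mathbb P(E)\log(1/\mathbb P'(E))-\log2. \tag{6}$$

### A.1 Proof of Proposition 1

Let $\mathbb Q$ be the law of the log when $Y_{t+1}=F(X_t,A_t)+\hat c_t+\varepsilon_{t+1}$. It does not depend on $c$. The events $E_c=\{\sum_t(\hat c_t-c)^2<\infty\}$ are disjoint, so only countably many have positive $\mathbb Q$-probability. It suffices to show that $\mathbb Q(E_c)=0$ implies $\mathbb P_c(E_c)=0$.

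For an integer $r$, let $\mathbb Q_r$ use the intercept $\hat c_t$ while $\sum_{u\le t}(\hat c_u-c)^2\le r$, and $c$ afterwards. The chain rule and Assumption 1 give $\mathrm{KL}(\mathbb P_c\|\mathbb Q_r)\le C_\varepsilon r$, so $\mathbb P_c\ll\mathbb Q_r$.

For each $t$, the event $\{\sum_{u\le t}(\hat c_u-c)^2\le r\}$ has the same probability under $\mathbb Q$ and $\mathbb Q_r$. So does the decreasing limit $E_{c,r}$ of these events. If $\mathbb Q(E_c)=0$, then $\mathbb Q_r(E_{c,r})=0$ and hence $\mathbb P_c(E_{c,r})=0$. Take the union over $r$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Put $D_t=A_t-\psi(X_t)$. Call $x$ *excited to order $j$* if, for every neighborhood $B$ of $x$ and every $\delta>0$,
$$\sum_t\mathbf 1\{X_t\in B,\,|D_t|\le\delta\}\,D_t^{2j}=\infty.$$

**Lemma 1.** *Fix $F$ and $\psi$. Almost surely on the event that the log learns $\psi$, we have $\hat\psi=\psi$ and $\hat b_0=b_0$. Moreover, $\hat b_j(x)=b_j(x)$ whenever $F$ is $C^j$ in the action near $(x,\psi(x))$ and all points near $x$ are excited to order $j$.*

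*Proof.* Visits to $B_n(x)$ have positive lower frequency, so for each $\delta$ only a vanishing fraction of them have $|D_t|>\delta$. The limit points of the median therefore lie between the infimum and supremum of $\psi$ on $B_n(x)$. Continuity gives $\hat\psi=\psi$, and so $\hat D_t=D_t$.

The martingale strong law states that, for bounded weights $w_t$ determined before $\varepsilon_{t+1}$, the ratio $\sum_{t\le T}w_t\varepsilon_{t+1}/\sum_{t\le T}w_t^2$ tends to zero almost surely on $\{\sum_tw_t^2=\infty\}$. Apply it to the countably many sequences $w_t=\mathbf 1\{X_t\in B_n(x),|D_t|\le1/n\}D_t^j$.

Now use induction on $j$. Every point is excited to order $0$. The hypotheses at order $j$ imply those at lower orders on a neighborhood of $x$, so $\hat b_i=b_i$ there for $i<j$. For large $n$ and $I_t=1$, Taylor's theorem gives
$$Y_{t+1}-\sum_{i<j}b_i(X_t)D_t^i=D_t^j\,\partial_a^jF(X_t,\tilde a_t)/j!+\varepsilon_{t+1},\qquad|\tilde a_t-\psi(X_t)|\le1/n.$$
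The ratio in (3) is thus a weighted average of the values $\partial_a^jF(X_t,\tilde a_t)/j!$, plus a term that vanishes as $T\to\infty$. These values tend to $b_j(x)$, uniformly in $t$, as $n\to\infty$. ∎

*Proof of Theorem 1.* Let $U$ belong to a countable base of $\mathcal X\times\mathbb R$, and let $q\ge1$ be an integer. Let $\tau_1<\tau_2<\cdots$ be the times at which $(X_t,A_t)\in U$. With $i=\lceil t/q\rceil$, define $\hat c_t=\Lambda(X_{\tau_i},A_{\tau_i})$ if $\tau_i\le t$, and $\hat c_t=0$ otherwise. Let $\mathcal N$ be the union over $(U,q)$ of the exceptional sets from Proposition 1.

Fix $c\notin\mathcal N$. Almost surely, $\sum_t(\hat c_t-c)^2=\infty$ for all $(U,q)$. Take such a log that learns $\psi_c$. Let $x$ satisfy the differentiability hypothesis, let $B$ be a neighborhood of $x$, and let $\delta>0$. Choose $U\ni(x,\psi_c(x))$ so small that every $(x',a)\in U$ satisfies
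$$x'\in B,\qquad|a-\psi_c(x')|\le\delta,\qquad|\Lambda(x',a)-c|\le C|a-\psi_c(x')|.$$
This is possible because $\Lambda(x',\psi_c(x'))=c$, $\psi_c$ is continuous and $\partial_a\Lambda$ is locally bounded.

The set $U$ contains $\{(x',a):x'\in B',\,|a-\psi_c(x')|\le\delta'\}$ for some open $B'\ni x$ and $\delta'>0$. By Definition 1, its lower frequency of visits exceeds $1/q$ for some $q$. Then $\tau_{\lceil t/q\rceil}\le t$ for all $t$ beyond some $t_0$, and
$$\infty=\sum_{t\ge t_0}(\hat c_t-c)^2\le qC^2\sum_iD_{\tau_i}^2\le qC^2\sum_t\mathbf 1\{X_t\in B,\,|D_t|\le\delta\}D_t^2.$$
So every such $x$ is excited to order $1$. These points form an open set, and Lemma 1 applied to $F+c$ finishes the proof. ∎

*Proof of Corollary 1.* In the first case, $F(x,a)=b_0(x)+b_1(x)(a-\psi(x))$. In the second, $\psi(\mathcal X)$ is an interval and $b_1(x)=g'(\psi(x))$ whenever $\psi(x)\ne0$. Since $g$ is continuous, this determines its increments on the interval, and $F(x,a)=b_0(x)+g(a)-g(\psi(x))$.

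At times with $I_t=1$, the residuals $Y_{t+1}-b_0(x)$ differ from the shocks by an amount that tends to zero uniformly as $n\to\infty$. These times are selected before the shocks are drawn, so the empirical law of the selected shocks converges to the shock law. The log therefore determines that law. It also determines the state law in the i.i.d. case. Iterating (1) gives the trajectory law under any policy whose actions stay in the identified range. ∎

### A.3 Proof of Theorem 2

**Part (a).** Let $\chi:\mathbb R^d\to[0,1]$ be smooth, positive on $(0,1)^d$ and zero elsewhere. Let $\chi_Q$ be its rescaling to a dyadic cube $Q$. With $\omega_Q$ i.i.d. uniform on $[-1,1]$, put
$$\zeta=\sum_{i\ge1}2^{-is}\sum_{Q\text{ of side }2^{-i}}\omega_Q\chi_Q.$$
The series converges uniformly. On a dyadic cube of side $h$, the levels with $2^{-i}\le h$ contribute at most $Ch^s$. Each coarser level differs from its Taylor polynomial by at most $C2^{-is}(2^ih)^{\lfloor s\rfloor+1}$, and these bounds sum to $Ch^s$. So $\zeta$ is $s$-smooth.

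Let $h_t$ be the largest $2^{-i}$, $i\ge1$, with $th_t^{d+2s}\le1$. I claim that
$$\rho(\tau):=\sup_t\mathbb P(|D_t|\le\tau h_t^s)\to0\quad\text{as }\tau\to0. \tag{7}$$
Condition on $X_t=x$, let $Q\ni x$ have side $h_t$, and condition on all coefficients except $\omega=\omega_Q$. Let $\mathbb P_x$ be the conditional joint law of $\omega$ and the log up to $A_t$. Under $\mathbb P_x'$, let the log be generated with that coefficient set to zero, and let $\omega$ be drawn independently.

The two responses agree off $Q$ and differ by at most $\bar\kappa h_t^s$ on $Q$. Each earlier state lies in $Q$ with probability $h_t^d$. Hence $\mathrm{KL}(\mathbb P_x\|\mathbb P_x')\le Cth_t^{d+2s}\le C$.

The value $\psi(x)$ is affine in $\omega$ with slope $h_t^s\chi_Q(x)$. So the event $|A_t-\psi(x)|\le\tau h_t^s$ has $\mathbb P'_x$-probability at most $\tau/\chi_Q(x)$. Applying (6) when $\chi_Q(x)\ge\sqrt\tau$ gives
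$$\rho(\tau)\le\operatorname{vol}\{y\in[0,1]^d:\chi(y)<\sqrt\tau\}+\frac{C+\log2}{\log(1/\sqrt\tau)},$$
which proves (7).

Fix a nonempty open $B$ and $\delta>0$. Let $E$ be the event that the log learns $\psi$ and $\sum_t\mathbf 1\{X_t\in B,|D_t|\le\delta\}D_t^{2J}<\infty$. Since $2sJ\le d+2s$, we have $h_t^{2sJ}\ge1/(Ct)$. Thus on $E$,
$$\sum_tt^{-1}\,\mathbf 1\{X_t\in B,\ \tau h_t^s<|D_t|\le\delta\}<\infty.$$
By Kronecker's lemma these times have density zero. On $E$, the times with $X_t\in B$ and $|D_t|\le\delta$ almost surely have density $\operatorname{vol}(B)$. So the times with $|D_t|\le\tau h_t^s$ have lower density at least $\operatorname{vol}(B)$. Fatou's lemma gives $\operatorname{vol}(B)\,\mathbb P(E)\le\rho(\tau)$, and hence $\mathbb P(E)=0$.

Taking countably many $(B,\delta)$ shows that every point is excited to order $J$. Apply Lemma 1.

**Part (b).** The algorithm runs in epochs $i=1,2,\dots$. In epoch $i$ put $h=2^{-i}$ and $\gamma=h^{2s}$, and run for $\lceil ih^{-d-2s}\rceil$ periods. On each dyadic cube $Q$ of side $h$, forecast $w_Q^\top\phi_Q(x)$. Here $\phi_Q$ is the rescaling of a fixed basis of polynomials of degree at most $\lfloor s\rfloor$, orthonormal for the uniform probability on the cube. When $X_t\in Q$, update
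$$w_Q\leftarrow w_Q+\gamma\xi,\qquad\xi=\phi_Q(X_t)(Y_{t+1}-A_t).$$
Start from zero, and begin each epoch with the function reached in the previous one.

Let $v$ be $w_Q$ minus the coefficient vector of the polynomial approximating $\psi$ on $Q$. When $X_t\in Q$,
$$|D_t-v^\top\phi_Q(X_t)|\le Mh^s,\qquad Y_{t+1}-A_t=-k_tD_t+\varepsilon_{t+1},\qquad k_t\in[\kappa,\bar\kappa].$$
Conditionally on the past and on $X_t\in Q$, it follows that $\mathbb E[v^\top\xi]\le-\kappa\|v\|^2+Ch^s\|v\|$ and $\|\xi\|\le C(1+\|v\|+|\varepsilon_{t+1}|)$.

Let $q=2J+2$. Taylor's theorem gives
$$\|v+\gamma\xi\|^q\le\|v\|^q+q\gamma\|v\|^{q-2}v^\top\xi+C\big(\gamma^2\|v\|^{q-2}\|\xi\|^2+\gamma^q\|\xi\|^q\big).$$
Taking the same conditional expectation,
$$\mathbb E\|v+\gamma\xi\|^q\le(1-q\kappa\gamma+C\gamma^2)\|v\|^q+C\gamma\big(h^s\|v\|^{q-1}+h^{2s}\|v\|^{q-2}+h^{sq}\big).$$
For all large $i$, Young's inequality bounds the right side by $(1-\kappa\gamma)\|v\|^q+C\gamma h^{sq}$. The cube is visited with probability $h^d$, so $m_t=h^{-sq}\,\mathbb E\|v_t\|^q$ satisfies
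$$m_{t+1}\le(1-\kappa\gamma h^d)m_t+C\gamma h^d.$$

Let $\bar m_i$ be the largest value of $m_t$ over cubes at the start of epoch $i$. It is finite because the shocks have all moments. Then $m_t\le\bar m_i+C$ throughout the epoch, and $m_t\le e^{-\kappa i}\bar m_i+C$ at its end. Passing to a subcube replaces $\|v\|$ by at most $C(\|v\|+h^s)$. Hence $\bar m_{i+1}\le C(e^{-\kappa i}\bar m_i+1)$, and $\bar m_i$ is bounded.

Therefore $\mathbb ED_t^q\le Ch^{sq}$ in epoch $i$. Since $2sJ>d$,
$$\sum_t\mathbb ED_t^{2J+2}\le C\sum_ii\,2^{-i(2sJ-d)}<\infty.$$
In particular $D_t\to0$ almost surely, so the log learns $\psi$.

If $G$ and $\tilde G$ agree to order $J$, then $|G-\tilde G|(x,u)\le C|u|^{J+1}$. This follows from Taylor's theorem and compactness for $|u|\le1$, and from the slope bounds otherwise. The relative entropy between the two laws of the infinite log is then at most $C\sum_t\mathbb ED_t^{2J+2}<\infty$, in either direction. ∎

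### A.4 Proof of Theorem 3

Rescale so that $\sigma=1$. I use two facts about conditionally standard Gaussian variables $\xi_i$ with coefficients determined in advance. First, for scalars $a_i$ and fixed $\lambda\in\mathbb R$, $z>0$, Markov's inequality for the exponential martingale gives
$$\mathbb P\Big(\lambda\sum_ia_i\xi_i-\tfrac{\lambda^2}{2}\sum_ia_i^2\ge z\Big)\le e^{-z}. \tag{8}$$
Second, for vectors $a_i$ with Gram matrix $H=\sum_ia_ia_i^\top$ and a fixed $V\succ0$, with probability at least $1-e^{-z}$,
$$\Big\|\sum_ia_i\xi_i\Big\|^2_{(V+H)^{-1}}\le2z+\log\det(I+V^{-1}H) \tag{9}$$
(Abbasi-Yadkori et al., 2011, Theorem 1).

**Part (a).** Put
$$\iota=L^{-1/4},\qquad\nu=\iota\sqrt{pL},\qquad\lambda=x/\sqrt{pL}\le\iota,\qquad\mathcal R=\|\boldsymbol\Delta_1\|^2.$$
For large $L_0$ we have $Kp\le N\le n$. All bounds below are on $\mathcal G\cap\mathcal A$.

*Step 1: early errors are large.* Let $\mathcal R_0=pL(1-4\iota)$ and $y=\sqrt2\,pL^{3/4}$. Let $\mathbb Q$ be the law of the first block when $Y_{t+1}=A_t+\varepsilon_{t+1}$. It does not depend on $\theta$. The log-likelihood ratio of the true law to $\mathbb Q$ is $\langle\boldsymbol\Delta_1,\boldsymbol\varepsilon_1\rangle+\mathcal R/2$. By (8) with multiplier $y/\mathcal R_0$,
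$$\mathbb P\big(\langle\boldsymbol\Delta_1,\boldsymbol\varepsilon_1\rangle>y,\ \mathcal R\le\mathcal R_0\big)\le e^{-y^2/(2\mathcal R_0)}\le e^{-p\sqrt L}.$$
So for each $\theta$, the event $E_\theta=\{\mathcal R\le\mathcal R_0,\ \mathbf X_1^\top\mathbf X_1\succeq(N/K)I\}$ has probability at most $e^{-p\sqrt L}+e^{y+\mathcal R_0/2}\,\mathbb Q(E_\theta)$.

For a fixed log, the values of $\theta$ for which $E_\theta$ occurs lie in a ball of radius $\sqrt{K\mathcal R_0/N}$. Use Fubini's theorem, Assumption 2 and $N\ge pe^L/(2L^2)$. The average of the second term over $\theta$ is then at most
$$e^{y+\mathcal R_0/2}\big(K^3\mathcal R_0/N\big)^{p/2}\le\exp\!\Big(p\big[(\sqrt2-2)L^{3/4}+\tfrac12\log(2K^3L^3)\big]\Big)\le e^{-p\sqrt L}.$$
Outside probability $2e^{-p\sqrt L}$, we therefore have $\mathcal R\ge(1-4\iota)pL$, and so $\nu\le2\iota\sqrt{\mathcal R}$.

*Step 2: nuisance terms are small.* Let $P_j$ project onto the columns of $\mathbf X_j$. Apply (9) to each block, with $V$ equal to the block length times $I$ and $z=p\sqrt L=\nu^2$. On $\mathcal G$ we have $V+H\preceq(1+K)H$ and $\log\det(I+V^{-1}H)\le p\log(1+K)$. So outside probability $3e^{-p\sqrt L}$, $\|P_j\boldsymbol\varepsilon_j\|\le C\nu$ for $j=1,2,3$.

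For $j=2,3$ we have $M_j=M_jP_j$ and
$$\|M_j\|_{\rm op}^2\le\varrho:=K^2N/n\le Cp/(T\eta^2L^2)\le C/L^2.$$
Hence $\|M_j\boldsymbol\varepsilon_j\|\le C\sqrt\varrho\,\nu$ and $\|M_j\boldsymbol\Delta_j\|\le\sqrt{\varrho\eta^2T}\le C\nu$.

*Step 3: the quadratic.* Put $u=(b-\beta)/(1-\beta)$. Then
$$\mathbf Z_j(b)=(1-u)\mathbf X_j\theta+u\boldsymbol\Delta_j+\boldsymbol\varepsilon_j,\qquad(1-b)\mathbf A_1=(1-u)(\mathbf X_1\theta-\boldsymbol\Delta_1).$$
Since $M_j\mathbf X_j=\mathbf X_1$, the terms $\mathbf X_1\theta$ cancel, and $S=\langle w_0-uw_1,\ r_0+ur_1\rangle$ with
$$w_0=\boldsymbol\Delta_1+M_2\boldsymbol\varepsilon_2,\quad w_1=\boldsymbol\Delta_1-M_2\boldsymbol\Delta_2,\quad r_0=\boldsymbol\varepsilon_1-M_3\boldsymbol\varepsilon_3,\quad r_1=\boldsymbol\Delta_1-M_3\boldsymbol\Delta_3.$$
By Steps 1 and 2, each of $w_0,w_1,r_1$ is within $C\iota\sqrt{\mathcal R}$ of $\boldsymbol\Delta_1$. The vector $w_0-w_1$ lies in the range of $P_1$, and both it and $P_1r_0$ have norm at most $C\nu$. With $s_0=\langle w_0,r_0\rangle$, this gives $|\langle w_1,r_0\rangle-s_0|\le C\iota^2\mathcal R$. Consequently
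$$S/\mathcal R=(1-u)\,s_0/\mathcal R+(1+O(\iota))\,u-(1+O(\iota))\,u^2, \tag{10}$$
where the $O(\iota)$ terms do not depend on $u$.

*Step 4: the constant term.* I claim that, outside a further probability $2e^{-x^2/2}$,
$$|s_0|\le(1+C\iota)\lambda\mathcal R. \tag{11}$$

Suppose first that the states are deterministic. Write $s_0=\langle w_0,\boldsymbol\varepsilon_1\rangle-\langle M_3^\top w_0,\boldsymbol\varepsilon_3\rangle$. Reveal $\boldsymbol\varepsilon_2$, then block 1 in time order, then $\boldsymbol\varepsilon_3$. Block 1 is independent of the later shocks, so every coefficient is known before its shock is revealed. The squared coefficients sum to some $W\le(1+\varrho)\|w_0\|^2\le(1+C\iota)\mathcal R$. By (8) with $\pm\lambda$ and $z=x^2/2$, we get $|s_0|\le\lambda(W+pL)/2$. Step 1 now gives (11).

For arbitrary states, the same use of (8) bounds $|\langle\boldsymbol\Delta_1,\boldsymbol\varepsilon_1\rangle|$ by $\lambda(\mathcal R+pL)/2$. In this case $\varrho\le C/(pL^2)$, so
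$$|s_0-\langle\boldsymbol\Delta_1,\boldsymbol\varepsilon_1\rangle|\le\|M_2\boldsymbol\varepsilon_2\|\,\|P_1\boldsymbol\varepsilon_1\|+\|w_0\|\,\|M_3\boldsymbol\varepsilon_3\|\le C\sqrt\varrho\,\nu\sqrt{\mathcal R}\le C\iota\sqrt{\mathcal R}.$$
Since $x\ge1$, we have $\sqrt{\mathcal R}\le2\lambda\mathcal R$, and (11) follows.

*Step 5: the root.* By (10), (11) and $\lambda\le\iota$, for a large enough $C'$ the concave quadratic $S$ is negative at $u=-(1+C'\iota)\lambda$ and positive at $u=(1+C'\iota)\lambda$. Its smaller root lies between these points. Because $x^2\le p\sqrt L$, the excluded probability is at most $2e^{-x^2/2}+5e^{-p\sqrt L}\le3e^{-x^2/2}$ for large $L_0$. This proves (5).

**Part (b).** Limits are taken as $T/p\to\infty$, uniformly in $p$. At $\beta=0$, the ridge forecast is the posterior mean of $X_t^\top\theta$, so
$$\mathbb E\Delta_t^2=v_t:=X_t^\top\Big(pI+\sum_{i<t}X_iX_i^\top\Big)^{-1}X_t.$$
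On $\mathcal G$, $v_t\le K$ always, and $v_t\le K^2p/(t-1)$ once $t-1\ge Kp$. Hence $\sum_tv_t^2\le Cp$ and $\sum_{t>n}v_t\le Cp$. By Markov's inequality, $\mathbb P(\mathcal A)\to1$. The matrix determinant lemma gives $\sum_t\log(1+v_t)\le p\log(1+KT/p)$. Since $v\le\log(1+v)+v^2/2$, we obtain $\sum_tv_t\le(1+o(1))pL$.

We may assume $c_0>0$. Suppose an estimator $\tilde\beta$ satisfies (5) with constant $c_0$. Fix a large $x$ and put $\beta_1=c_0(x+2\sqrt x)/\sqrt{pL}$. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $\vartheta=\theta/(1-\beta)$ and the log, at $\beta=0$ and $\beta=\beta_1$.

The laws of $\vartheta$ have relative entropy $O(p\beta_1^2)$. Given $\vartheta$ and the past, the means of $Y_{t+1}$ differ by $\beta_1(X_t^\top\vartheta-A_t)$. Therefore
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=O(p\beta_1^2)+\tfrac12\beta_1^2\sum_tv_t\le(1+o(1))\,c_0^2(x+2\sqrt x)^2/2.$$

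Let $E$ be the event that $\sum_{t>n}(X_t^\top\vartheta-A_t)^2\le\eta^2T$ and $|\tilde\beta|\le c_0\sqrt x/\sqrt{pL}$. The assumed bound at $\beta=0$, with $\sqrt x$ in place of $x$, gives $\mathbb P_0(E)\ge1-3e^{-x/2}-o(1)$. At $\beta_1\in(0,1)$, the event $E$ implies both $\mathcal A$ and $|\tilde\beta-\beta_1|>c_0x/\sqrt{pL}$. So $\mathbb P_1(E)\le3e^{-x^2/2}$. In the limit, (6) gives
$$c_0^2(x+2\sqrt x)^2/2\ \ge\ (1-3e^{-x/2})(x^2/2-\log3)-\log2.$$
Since $c_0<1$, this fails for large $x$. ∎

### A.5 Proof of Proposition 2

Put $r=(1-\beta)g\in(0,1)$. Take $\theta_1\sim N(0,r)$, shock variance $1-r$, and random-walk increments $\xi_t$ of variance $r^2$. Let $\delta_t=\theta_t-(1-\beta)A_t$ and $e_t=Y_{t+1}-A_t$. Then
$$e_t=\delta_t+\varepsilon_{t+1},\qquad\delta_{t+1}=\delta_t-re_t+\xi_t.$$
Suppose $\delta_t\sim N(0,r)$ is independent of $e_1,\dots,e_{t-1}$, as it is for $t=1$. Then $e_t\sim N(0,1)$ is independent of them too. The variable $\delta_t-re_t$ is uncorrelated with $e_t$ and has variance $r-r^2$. So $\delta_{t+1}\sim N(0,r)$ is independent of $e_1,\dots,e_t$. By induction the $e_t$ are i.i.d. standard Gaussian, and the log is a function of them that does not involve $\beta$. ∎
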